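\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Pair}{\mathrm{Pair}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\Hc}{\mathcal H}

\begin{document}
\title{Approximating the Value of Information in Budgeted Bayesian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a budgeted Bayesian bandit, at most $B$ plays are followed by the choice
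of one arm. Existing approximation algorithms compare the payoff of this
choice with the optimum. We ask instead for a fraction of the value of
information, the amount by which the optimum exceeds the arm that already
looks best. This is the quantity bounded by Guha's recent stopping
certificate. We show that the relaxation behind that certificate can report
the square root of the true value, and that rounding it can collect an
arbitrarily small fraction. We then give a polynomial-size relaxation that
pairs each arm with the incumbent, and an efficient policy that collects an
$\Omega(1/\log B)$ fraction of its value within the same budget, for
arbitrary independent martingale arms. With $(1+\epsilon)B$ plays the
fraction is $\Omega(1/\log(2/\epsilon))$. Both bounds are tight against the
relaxation. The resulting test either certifies that stopping is safe or
produces an experiment with a comparable gain.
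\end{abstract}

\section{Introduction}

Statistical decision theory values an experiment by how much it improves on
the decision that would have been made without it
\citep{raiffa1961,howard1966}. This difference guides sampling in ranking
and selection \citep{frazier2008} and deliberation in game-tree search
\citep{hay2012}. It is also what matters when one model is already favored
and a limited evaluation budget is available for finding a better one.

Consider independent Bayesian arms $0,1,\ldots,n$ with latent means
$\theta_i$. A policy makes at most $B$ adaptive plays and then selects an
arm $J$. Let $\OPT_B$ be the largest attainable value of $\E\theta_J$. Call
an arm of largest prior mean $b$ the \emph{incumbent}, and the others
\emph{challengers}. The \emph{gain} of a policy and the \emph{value of
information} are
\[
 \gain(\pi)=\E\theta_J-b,\qquad g_B=\OPT_B-b .
\]

The optimum $\OPT_B$ has constant-factor approximations
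\citep{GM07,GM13,Ma18}. \citet{Guha26} obtains $(1-e^{-2})/2\approx0.43$ in
general, and a factor approaching $1-e^{-1}$ for bounded exchangeable
observations and large budgets. These factors do not control the gain. If
all means lie in $[0.8,0.9]$, selecting the incumbent without any play is
already an $8/9$ approximation.

The distinction matters for stopping. Guha uses his relaxation $\LP_B$ to
bound $g_B$ by $\LP_B-b$, and stops evaluating when this bound is small.
Stopping is then safe, but a large bound need not indicate that anything
can be gained. We ask the converse question: \emph{can $g_B$ be certified,
and collected, to within a small factor in polynomial time?}

The existing relaxation does not suffice. It can equal $b+\sqrt{g_B}$, and
it can exceed $b$ by a constant when $g_B=0$. On three arms, every policy
that plays only the arms played by an optimal LP solution can obtain an
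arbitrarily small fraction of $g_B$ (Proposition~\ref{prop:examples}). The
relaxation allows a challenger to succeed exactly when the incumbent fails,
although these events are independent.

We introduce a polynomial-size relaxation $\Pair_B$, satisfying
$g_B\le\Pair_B\le\LP_B-b$, in which each challenger is tracked jointly with
the incumbent. Our main result is a polynomial-time policy with at most $B$
plays and
\[
 \gain(\pi)\ \ge\ \frac{\Pair_B}{98\,(1+\log_2(B+1))}
\]
(Theorem~\ref{thm:main}). There is no additive error and no dependence on
$n$. With $(1+\epsilon)B$ plays the logarithmic factor becomes
$2+\log_2(1/\epsilon)$. The gap of the relaxation has this order for every
allowance of extra plays (Proposition~\ref{prop:gap}). For bounded
exchangeable observations, a constant fraction of $g_B$ is attainable
without extra plays once $g_B$ exceeds a constant multiple of
$\sqrt{\log(n+1)/B}$ (Corollary~\ref{cor:exch}).

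Our main tool is a price that depends on the incumbent's state
(Section~\ref{sec:prices}). Observations of the incumbent determine which
challengers deserve attention, so challengers are suspended and resumed.
The budget may then run out while many are unfinished. We set the price
high enough that even replaying a challenger's past at half price would
yield little surplus. The plays already paid for then cover the value of
all unfinished challengers. Section~\ref{sec:certificates} turns the
approximation into a two-sided stopping test.

\subsection{Related work}

\paragraph{Budgeted learning.}
The model goes back to \citet{madani2004}. \citet[Section~7]{GM13} choose a
single price that balances the total surplus of the arms, and our recursion
is a state-dependent form of that rule. From \citet{Guha26} we take the
stopping argument, the execution used in Proposition~\ref{prop:triple}, and
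the comparison with empirical means used in Corollary~\ref{cor:exch}.

\paragraph{Late payoffs.}
If the incumbent's mean is known, the gain is obtained by replacing each
payoff $r$ by $(r-b)^+$. These payoffs are no longer martingales, but the
time-indexed methods of \citet{gupta2011} and \citet{Ma18} do not require
that property, and Ma's factor $4/27$ applies. This is the closest earlier
guarantee that we know. An uncertain incumbent competes with every
challenger for plays and enters every challenger's payoff, so the reduction
is unavailable.

\paragraph{Relaxations and prices.}
Relaxations using the joint states of two arms appear in the hierarchy of
\citet{bertsimas2000} for restless bandits. \citet{jiang2023} computes bid
prices by backward induction over an exogenous Markov chain, in a model
where each accepted request pays immediately. Grouping outcomes by powers
of two of a waiting time is familiar from stochastic orienteering
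\citep{gupta2015}.

\paragraph{Value of information.}
The knowledge gradient evaluates one further play \citep{frazier2008}, and
the blinkered policy evaluates further plays of one arm \citep{hay2012}.
The value of information need not be concave in the number of samples
\citep{frazier2010}. \citet{shperberg2017} give conditions under which it
is submodular for a nonadaptive batch. We know of no earlier multiplicative
guarantee for the adaptive gain over a general uncertain incumbent.

\section{Gains and relaxations}

Arm $i$ is a finite Markov chain with root $\rho_i$ and transition
probabilities $p_{uv}$. It moves only when played, independently of the
other arms. A state $u$ records its depth $|u|$ and has a payoff $r_u\ge0$
satisfying $r_u=\sum_vp_{uv}r_v$. Posterior means are the main example. The
input lists the states of depth at most $B$, with rational data, and
$B,n\ge1$. No policy that we construct plays an arm more than $B$ times.

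Arm $0$ is the incumbent, so $b=r_{\rho_0}=\max_ir_{\rho_i}$. Let $X$ be
the final state of the selected arm and $U$ that of the incumbent. Optional
stopping gives $\E r_U=b$, and hence
\begin{equation}\label{eq:gain}
 \gain(\pi)=\E[r_X-r_U].
\end{equation}
The integrand is nonnegative if the policy selects a largest payoff.

\paragraph{Local policies.}
A local policy plays one arm at most $B$ times and then selects it or
quits. Write $R_i$, $q_i$ and $w_i$ for its expected selected payoff,
selection probability and expected number of plays. The relaxation used by
\citet{Guha26}, and its bound on the gain, are
\[
 \LP_B=\max\Big\{\sum_iR_i:\ \sum_iq_i\le1,\ \sum_iw_i\le B\Big\},
 \qquad \Lambda_B=\LP_B-b .
\]

\paragraph{Pair policies.}
A pair policy for challenger $j$ controls arms $0$ and $j$. At each step
$t=0,\ldots,B-1$ it takes an action $A_t\in\{0,j,\text{idle}\}$, and at time
$B$ it may select $j$. It may use its history and private randomness. Let
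$U_t$ and $X_t$ be the states of the two arms before step $t$, and let
$\Prb_j$ be the law of the execution. We require, for every $t<B$ and every
incumbent state $u$,
\begin{align}
 \Prb_j(U_t=u,\ A_t=0)&=\Prb_1(U_t=u,\ A_t=0)\quad\text{for all }j,
   \label{eq:p1}\\
 \sum_j\Prb_j(U_t=u,\ A_t=j)&\le\Prb_1(U_t=u,\ A_t\ne0),\label{eq:p2}\\
 \sum_j\Prb_j(U_B=u,\ \text{select})&\le\Prb_1(U_B=u).\label{eq:p3}
\end{align}
Sums over $j$ always range over challengers. Subject to these constraints,
define
\[
 \Pair_B=\max\sum_j\E_j\big[(r_{X_B}-r_{U_B})\ind_{\rm select}\big].
\]
This is a polynomial-size linear program in the occupation probabilities of
$(t,U_t,X_t,A_t)$ and the terminal selection probabilities.

\begin{lemma}\label{lem:sandwich}
$g_B\le\Pair_B\le\Lambda_B$.
\end{lemma}
\begin{proof}
A global policy induces a pair policy for $j$ by simulating the other
challengers, idling during their plays and after termination. These
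policies satisfy \eqref{eq:p1}--\eqref{eq:p3}, and their objective is
\eqref{eq:gain}.

Given feasible pair policies, obtain a local policy for $j$ by simulating
the incumbent. For the incumbent, follow the first pair policy with arm $1$
simulated. At the final state $u$, quit with probability equal to the left
side of \eqref{eq:p3} divided by the right side, and otherwise select.
Total selection probability is one, expected work is at most $B$ by
\eqref{eq:p2}, and the value is $b$ plus the pair objective.
\end{proof}

\subsection{The single-arm relaxation misjudges the gain}

\begin{proposition}\label{prop:examples}
For each $0<q\le1/2$, there are instances with exchangeable observations in
$[0,1]$ of the following kinds.
\begin{enumerate}
\item[(i)] Two arms with $\Lambda_B=q$ and $g_B=q^2$ for every $B\ge2$.
\item[(ii)] Two Beta--Bernoulli arms with $\Lambda_1\ge1/30$ and $g_1=0$.
\item[(iii)] Three arms with $g_2\ge q/8$, one of which is played by no
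optimal solution of $\LP_2$, such that every policy that never plays it
gains at most $q^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (i) and (iii), every observation equals the latent mean.

For (i), take means in $\{0,1\}$ with
$\Prb(\theta_0=0)=\Prb(\theta_1=1)=q$. Playing both arms and selecting each
on a one is feasible for the LP and has value one. Thus $\Lambda_B=q$,
while $g_B=\E(\theta_1-\theta_0)^+=q^2$.

For (ii), use the priors $\mathrm{Beta}(2,1)$ and $\mathrm{Beta}(1,1)$. One
play cannot put the challenger strictly ahead. The LP can play the
incumbent with probability $3/5$, quitting only after a failure, and play
the challenger with probability $2/5$, selecting only after a success. This
moves selection mass $1/5$ from payoff $1/2$ to payoff $2/3$.

For (iii), halve both means in (i), and add $\theta_2\in\{0,1\}$ with
$\Prb(\theta_2=1)=q/4$. The solution in (i) now has value $1/2$. Charge
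$1/4$ for selection and $q/4$ for a play. The best local surpluses are
$1/4-q/2$, $0$ and $0$, so the dual value is
$1/4+2(q/4)+(1/4-q/2)=1/2$. These prices are therefore optimal. Playing arm
$2$ has surplus at most $3q/16-q/4<0$, so no optimal solution plays it. A
policy that never plays it gains at most
$\E\max\{\theta_0,\theta_1,q/4\}-b\le q(q/2+q/4)\le q^2$. Playing it once
gains $(q/4)(1-b)\ge q/8$.
\end{proof}

In (iii) the two plays can be assigned to different steps. Imposing the
play constraint separately at each step therefore does not help.

\subsection{Three times the budget}

With ample extra plays, the square root in
Proposition~\ref{prop:examples}(i) is the worst case for $\Lambda_B$,
whereas $\Pair_B$ loses only a constant. The later sections do not depend
on this comparison.

\begin{proposition}\label{prop:triple}
Let $\phi=(1-e^{-2})/2$. Then $g_{3B}\ge\phi\,\Pair_B$. If payoffs lie in
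$[0,1]$, then also $g_{3B}\ge\phi\Lambda_B^2$.
\end{proposition}
\begin{proof}
We use the execution of \citet[Theorem~2.1]{Guha26}, allowing its last
policy to finish. Take local policies for the challengers with
$\sum_jq_j\le1$ and $\sum_jw_j\le B$, and a number $c$. Put
$v_j=R_j-cq_j$ and $\beta_j=q_j+w_j/B$. Discard those with $v_j\le0$ and
order the rest by nonincreasing $v_j/\beta_j$. Start a policy only if no
predecessor has selected and the predecessors used fewer than $B$ plays.
This takes at most $2B$ plays. Select the incumbent if no challenger is
selected.

Let $\alpha_j$ be the probability of starting $j$, and
$H_k=\sum_{j\le k}\alpha_j\beta_j$. Markov's inequality gives
$\alpha_{k+1}\ge1-H_k$. By induction,
$H_k\ge1-\exp(-\sum_{j\le k}\beta_j)\ge\phi\sum_{j\le k}\beta_j$.
Summation by parts yields $\sum_j\alpha_jv_j\ge\phi\sum_jv_j$.

\paragraph{The pair relaxation.}
In an optimal solution, draw the incumbent's path to depth $B$ in advance,
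and let $V$ be its last state. Conditional on $V=v$, the pair policy for
$j$ is a randomized local policy for $j$, with quantities
$R_j^v,q_j^v,w_j^v$. Multiply \eqref{eq:p2} and \eqref{eq:p3} by the
probability of reaching $v$ from $u$, and sum. This gives
$\sum_jw_j^v\le B$ and $\sum_jq_j^v\le1$. By the martingale property,
$\Pair_B=\E\sum_j(R_j^V-r_Vq_j^V)$. Play the incumbent $B$ times, then apply
the execution with $c=r_V$.

\paragraph{The single-arm relaxation.}
In an optimal solution, let $Q=\sum_jq_j$. By turning quits into
selections, we may assume that the incumbent quits with probability exactly
$Q$. If $Q=0$ then $\Lambda_B=0$. Otherwise let $c$ be its mean payoff
conditional on quitting, so that $\Lambda_B=\sum_j(R_j-cq_j)\le Q$. Run the
incumbent's policy, and apply the execution if it quits. The gain is at
least $Q\phi\Lambda_B\ge\phi\Lambda_B^2$.
\end{proof}

\section{Prices that follow the incumbent}\label{sec:prices}

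Throughout this section, fix a \emph{scale}: integers $s\ge1$ and
$0\le D\le B$. The incumbent and the selected challenger may share $D$
plays, and the other challengers may share $s-1$. We compute one number
$\nu(\rho_0)$ for the scale. Lemma~\ref{lem:upper} bounds the corresponding
part of $\Pair_B$ by a multiple of this number, and Lemma~\ref{lem:lower}
collects a fraction of it.

\subsection{Claims, bursts and prices}

For an incumbent state $u$ and a state $x$ of challenger $j$, let
$F_j(u,x)$ be the largest value of $\E(r_X-r_U)^+$ over two-arm policies
that start at $(u,x)$ and stop at states with $|U|+|X|\le D$. Set
$F_j(u,x)=0$ if $|u|+|x|>D$. Dynamic programming computes $F_j$. It is
nonnegative, and a play of either arm does not increase its expectation.

A challenger can \emph{wait} for the incumbent's next play, \emph{play}
itself, or \emph{claim} $F_j(u,x)$. A claim retires it to an absorbing state
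$\dagger$. Its \emph{load} is
\[
 \ell(x)=|x|/s\quad(|x|\le s),\qquad \ell(\dagger)=1 .
\]
At price $\lambda$, each unit increase of load costs $\lambda$. Define, by
backward induction on $|u|$,
\begin{align}
 W_j(u,x)&=\sum_vp_{uv}G_j(v,x),\notag\\
 S_j(u,x;\lambda)&=\max\Big\{W_j(u,x),\ \
   F_j(u,x)-\lambda(1-\ell(x)),\ \
   -\frac\lambda s+\sum_yp_{xy}S_j(u,y;\lambda)\Big\},\label{eq:bellman}\\
 \nu(u)&=\min\Big\{\nu\ge\sum_vp_{uv}\nu(v):\
   \sum_jS_j(u,\rho_j;\nu/2)\le\frac\nu{12}\Big\},\label{eq:price}\\
 G_j(u,x)&=S_j(u,x;\nu(u)).\notag
\end{align}
Sums over $v$ are zero when $|u|=B$. The last option in \eqref{eq:bellman}
is absent when $|x|=\min\{s,B\}$. The functions $W_j,S_j,G_j$ vanish at
$\dagger$. Since $S_j$ is nonnegative, continuous and nonincreasing in
$\lambda$, the minimum in \eqref{eq:price} exists. The price $\nu$ is a
nonnegative supermartingale along the incumbent's path.

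A \emph{burst} at state $u$ and price $\lambda$ follows maximizing options
in \eqref{eq:bellman} until the challenger waits or claims. Call $u$
\emph{tight} if $\sum_jS_j(u,\rho_j;\nu(u)/2)=\nu(u)/12$. At any other
state, minimality gives $\nu(u)=\sum_vp_{uv}\nu(v)$. In particular, every
state of depth $B$ is tight, because $S_j\ge0$.

\paragraph{Computation.}
Given the values at greater depths, \eqref{eq:price} is a linear program:
replace each maximum by a variable that dominates its options. All values
have polynomial encoding length. Indeed, after fixing the maximizing
options and one binding condition in \eqref{eq:price} for each $u$, they
jointly solve a linear system of polynomial size. The system is
nonsingular, since it determines the values in order of decreasing $|u|$
and each total surplus has nonpositive slope in its price.

The next lemma is the reason for the half price in \eqref{eq:price}.

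\begin{lemma}[Replaying the past]\label{lem:replay}
For each $j$, let $X_j$ result from a randomized rule that starts challenger
$j$ at its root, plays it at most $\min\{s,B\}$ times, and then stops or
retires it. For every incumbent state $u$,
\[
 \sum_j\E G_j(u,X_j)\le\nu(u)\Big(\frac1{12}+\frac12\sum_j\E\ell(X_j)\Big).
\]
\end{lemma}
\begin{proof}
Put $\lambda=\nu(u)/2$. By \eqref{eq:bellman} and $F_j\ge0$, neither a play
nor retirement increases $S_j(u,x;\lambda)-\lambda\ell(x)$ in expectation.
Also $G_j(u,x)\le S_j(u,x;\lambda)$. Thus
$\E G_j(u,X_j)\le S_j(u,\rho_j;\lambda)+\lambda\E\ell(X_j)$. Sum over $j$
and apply \eqref{eq:price}.
\end{proof}

\subsection{Charge the relaxation to the prices}

In a pair policy, let $I_t=t-|U_t|-|X_t|$ count the idle steps before time
$t$.

\begin{lemma}\label{lem:upper}
For feasible pair policies, let $E_j$ be the event that the policy for $j$
selects, $I_B\le2s-2$, and $|U_B|+|X_B|\le D$. Then
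\[
 \sum_j\E_j\big[(r_{X_B}-r_{U_B})^+\ind_{E_j}\big]\le\frac{49}{12}\nu(\rho_0).
\]
\end{lemma}
\begin{proof}
Fix $j$, and let $\tau$ be the first time at which $|X_t|=s$, $I_t=2s-1$, or
$t=B$. The event $E_j$ is contained in
\[
 C_j=\{|X_\tau|=s\}\cup\{\tau=B,\ \text{select}\},
\]
which is decided at time $\tau$. On $E_j$ we have
$(r_{X_B}-r_{U_B})^+\le F_j(U_B,X_B)$. Since $F_j(U_t,X_t)$ is a nonnegative
supermartingale, the $j$th term is at most
$\E_j[F_j(U_\tau,X_\tau)\ind_{C_j}]$.

A claim is free at depth $s$. The second option in \eqref{eq:bellman} and
$G_j\ge0$ therefore give
\[
 F_j(U_\tau,X_\tau)\ind_{C_j}\le G_j(U_\tau,X_\tau)+\nu(U_B)\ind_{\rm select}.
\]
By the other two options,
$G_j(U_t,X_t)-s^{-1}\sum_{t'<t}\nu(U_{t'})\ind\{A_{t'}=j\}$ is a
supermartingale until $\tau$. For $t<\tau$ we have
$t-|U_t|=|X_t|+I_t<3s$. Hence the $j$th term is at most
\[
 G_j(\rho_0,\rho_j)
 +\frac1s\E_j\sum_{t<B}\nu(U_t)\ind\{A_t=j,\ t-|U_t|<3s\}
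 +\E_j[\nu(U_B)\ind_{\rm select}].
\]

Now sum over $j$. The first terms total at most $\nu(\rho_0)/12$ by
\eqref{eq:price}. The last terms total at most
$\E_1\nu(U_B)\le\nu(\rho_0)$ by \eqref{eq:p3}. By \eqref{eq:p2}, the middle
terms total at most
\[
 \frac1s\sum_{k=0}^{3s-1}\E_1\sum_{t<B}\nu(U_t)\ind\{A_t\ne0,\ t-|U_t|=k\}.
\]
For each $k$, the indicator picks out the $(k+1)$st step at which the
incumbent is not played, if there is one. Optional stopping bounds that
expectation by $\nu(\rho_0)$. The total is at most
$(1/12+3+1)\nu(\rho_0)$.
\end{proof}

\subsection{Enter at half price}

The policy for the scale $(s,D)$ has three stages.
\begin{enumerate}
\item Play the incumbent until it first reaches a tight state $u^*$,
possibly its root.
\item Let $a$ be the total expected load of the bursts from all challenger
roots at $u^*$ and price $\nu(u^*)/2$. Retain each challenger independently
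with probability $\kappa=1/\max\{1,6a\}$. Run these bursts for the retained
challengers, in index order.
\item Until the incumbent has depth $B$, play it once and, at its new state
$u$, run a burst of each retained challenger at price $\nu(u)$, in index
order.
\end{enumerate}
At the first claim, abandon these stages and run the two-arm policy
attaining the claimed value, or stop if that value is zero. Also stop if a
further play would exceed the budget $D+s-1$. On stopping, select an arm of
largest payoff.

\begin{lemma}\label{lem:lower}
This policy uses at most $D+s-1$ plays and gains at least $\nu(\rho_0)/24$.
\end{lemma}
\begin{proof}
Consider the \emph{free execution}, in which there is no budget and a claim
only retires its claimant. Let $u_0,\ldots,u_B$ be the incumbent's path,
$\Hc_d$ the information in $u_0,\ldots,u_d$, and $\Eb$ expectation
conditional on the whole path. Given the path, the challengers evolve
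independently. The conditional law of their behavior through depth $d$
depends only on $\Hc_d$.

Put $d^*=|u^*|$. The price is a martingale until $d^*$, so
$\E\nu(u^*)=\nu(\rho_0)$. Condition on $\Hc_{d^*}$ from now on. It suffices
to show that the conditional expectation of the integrand in
\eqref{eq:gain} is at least $\nu(u^*)/24$.

\paragraph{Cutting at expected load one half.}
Order the bursts $(d,j)$, $d\ge d^*$, lexicographically. Let $a_{d,j}$ and
$R_{d,j}$ be the $\Eb$-expectations of the load added and the value claimed
in this burst. An unretained or retired challenger contributes zero. Let
$c_{d,j}$ be the sum of $a_{d',j'}$ over earlier bursts, and set
\[
 \gamma_{d,j}=\begin{cases}
 1,&c_{d,j}+a_{d,j}\le1/2,\\
 (1/2-c_{d,j})/a_{d,j},&c_{d,j}\le1/2<c_{d,j}+a_{d,j},\\
 0,&c_{d,j}>1/2.
 \end{cases}
\]
These quantities are $\Hc_d$-measurable. Let $C$ be the event that the
middle case occurs, and $\sigma$ the depth at which it does. Set $\sigma=B$
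off $C$. The load at entry is $\kappa a\le1/6$, so $\sigma>d^*$ on $C$.

The \emph{cut execution} performs burst $(d,j)$ with probability
$\gamma_{d,j}$, using an independent coin. It serves only in the analysis.
Let $X_{d,j}$ be the state of $j$ in this execution after depth $d$, and
write
\begin{align*}
 Y_d&=\sum_j\gamma_{d,j}R_{d,j},&
 \Phi_d&=\sum_j\Eb[G_j(u_d,X_{d,j})\ind\{j\text{ retained}\}],\\
 \delta_d&=\sum_j\gamma_{d,j}a_{d,j},&
 \Psi_d&=\sum_j\Eb[W_j(u_d,X_{d,j})\ind\{j\text{ retained}\}].
\end{align*}

\paragraph{Value claimed before the cut.}
Since $u^*$ is tight and the entry bursts are optimal at half price,
\begin{equation}\label{eq:entry}
 Y_{d^*}+\Psi_{d^*}=\kappa\Big(\frac1{12}+\frac a2\Big)\nu(u^*)
 \ge\frac{\nu(u^*)}{12}.
\end{equation}
The inequality holds because either $\kappa=1$ or $\kappa a=1/6$.

In every later burst, the initial value of $G_j$ equals the expected claim,
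minus the expected payment, plus the expected final value of $G_j$. The
same identity is trivial for a skipped burst. Thus, for $d^*<d\le\sigma$,
\[
 \E[Y_d-\nu(u_d)\delta_d+\Phi_d\mid\Hc_{d-1}]=\Psi_{d-1}.
\]
If the cut does not occur at this depth, every retained challenger ends by
waiting or is retired, so $\Phi_d=\Psi_d$. Also $\Psi_B=0$. Summing gives
\begin{equation}\label{eq:telescope}
 \E\sum_{d>d^*}Y_d
 =\Psi_{d^*}+\E\sum_{d>d^*}\nu(u_d)\delta_d-\E[\Phi_\sigma\ind_C].
\end{equation}

On $C$, the total conditional expected load of the cut execution is exactly
$1/2$. Apply Lemma~\ref{lem:replay} conditionally on the incumbent's path.
Including the unretained challengers adds only nonnegative terms, so
\[
 \Phi_\sigma\le\nu(u_\sigma)\Big(\frac1{12}+\frac14\Big)
 =\frac{\nu(u_\sigma)}3\qquad\text{on }C .
\]
On the same event, $\sum_{d>d^*}\delta_d=1/2-\kappa a\ge1/3$. Each
$\delta_d$ is $\Hc_d$-measurable and vanishes after $\sigma$. Moreover,
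$\nu(u_d)\ge\E[\nu(u_\sigma)\ind_C\mid\Hc_d]$ on $\{d\le\sigma\}$. Hence
\[
 \E\sum_{d>d^*}\nu(u_d)\delta_d
 \ge\E\Big[\nu(u_\sigma)\ind_C\sum_{d>d^*}\delta_d\Big]
 \ge\frac13\E[\nu(u_\sigma)\ind_C]\ge\E[\Phi_\sigma\ind_C].
\]
Together with \eqref{eq:entry} and \eqref{eq:telescope}, this proves
\begin{equation}\label{eq:claimed}
 \E\sum_{d,j}\gamma_{d,j}R_{d,j}\ge\frac{\nu(u^*)}{12}.
\end{equation}

\paragraph{Restoring the hard budget.}
Return to the free execution, and fix the incumbent's path and a burst with
$\gamma_{d,j}>0$. Just before this burst, the challengers other than $j$
have expected total load at most $c_{d,j}\le1/2$. With probability at least
$1/2$, independently of $j$, their load is less than one. In that case none
has claimed, and together they have made at most $s-1$ plays.

Suppose that $j$ then claims a positive value at $(u,x)$. Positivity implies
$|u|+|x|\le D$. The actual policy therefore reaches this claim and completes
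the two-arm policy within its budget. Such events are disjoint for
different bursts, since each specifies the first claim. The integrand in
\eqref{eq:gain} is nonnegative on all other outcomes. Its expectation is
thus at least half of the left side of \eqref{eq:claimed}.
\end{proof}

\section{A logarithmic approximation}

We now choose among scales, allowing $h$ extra plays. The case $h=0$ is the
original problem.

\begin{theorem}\label{thm:main}
For an integer $0\le h\le B$, let
\begin{equation}\label{eq:m}
 m=1+\Big\lfloor\log_2\frac{B+1}{h+1}\Big\rfloor .
\end{equation}
One can compute in polynomial time a policy $\pi$ with at most $B+h$ plays
such that
\[
 \gain(\pi)\ge\frac{\Pair_B}{98m}\ge\frac{g_B}{98m}.
\]
\end{theorem}
\begin{proof}
For $k=0,\ldots,m-1$, use the scale
\[
 s_k=2^k(h+1),\qquad D_k=B+h+1-s_k .
\]
Then $0\le D_k\le B$ and $D_k+s_k-1=B+h$. Let $\nu_k$ be its price at
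$\rho_0$, and run the policy for a scale with largest $\nu_k$.

Consider any outcome of a pair policy. Since $2s_{m-1}-2\ge B$, there is a
least $k$ with $I_B\le2s_k-2$. If $k=0$, then $|U_B|+|X_B|\le B=D_0$.
Otherwise $I_B\ge s_k-1$, and $|U_B|+|X_B|=B-I_B\le D_k$. Every selection is
therefore covered by Lemma~\ref{lem:upper} at some scale. By
Lemma~\ref{lem:lower},
\[
 \Pair_B\le\frac{49}{12}\sum_k\nu_k
 \le\frac{49}{12}\cdot24m\cdot\gain(\pi)=98m\cdot\gain(\pi).\qedhere
\]
\end{proof}

For $0<\epsilon\le1$ and $h=\lfloor\epsilon B\rfloor$, we have
$m\le2+\log_2(1/\epsilon)$. For $h\ge B/2$, one scale suffices.

\subsection{Exchangeable observations}

Suppose that each arm's observations lie in $[0,1]$ and are iid given its
latent distribution. The policy can then be compared with one that plays no
arm for long, and a single scale covers that policy.

\begin{corollary}\label{cor:exch}
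For bounded exchangeable observations, $B\ge4$ and $k=\lfloor B/4\rfloor$,
a polynomial-time policy with at most $B$ plays gains at least
\[
 \frac1{98}\left(g_B-\sqrt{\frac{2\log(2n+2)}k}\right).
\]
Consequently, for every $B$, a positive $g_B$ can be approximated within a
factor $O\big(\log(\log(2n+2)/g_B)\big)$ without extra plays.
\end{corollary}
\begin{proof}
Follow an optimal policy, but after the $k$th play of any arm, simulate its
later observations from their predictive law. Let $J$ and $J'$ be the
original and modified selections. Let $\widehat\theta_i$ be the mean of the
first $k$ observations of arm $i$, whether or not they are all taken.
Conditional on these observations for all arms, $J$ and $J'$ have the same
law. Thus $\E\widehat\theta_J=\E\widehat\theta_{J'}$, and Hoeffding's lemma
gives
\[
 \E\theta_J-\E\theta_{J'}
 \le2\,\E\max_i|\theta_i-\widehat\theta_i|
 \le\sqrt{2\log(2n+2)/k}.
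\]
Take $D=2k$ and $s=B+1-2k$, so that $2s-2\ge B$. Lemma~\ref{lem:upper}
covers every selection of the pair policies induced by the modified policy.
Lemma~\ref{lem:lower} proves the first assertion.

Add this scale to those of Theorem~\ref{thm:main} with $h=0$, and choose the
largest root price. If $k\ge8\log(2n+2)/g_B^2$, the factor is at most $196$.
Otherwise, including when $B<4$, we have $B<4+32\log(2n+2)/g_B^2$, and the
theorem gives the stated order.
\end{proof}

\subsection{Tightness of the pair relaxation}

A pair policy can correlate the incumbent's timetable with its own
challenger's observations. One timetable cannot favor all challengers at
once, and this loses the full logarithmic factor.

\begin{proposition}\label{prop:gap}
For all integers $h\ge0$ and $L\ge2$, there is an instance with martingale
payoffs in $[0,1]$ for which \eqref{eq:m} gives $m=L+O(\log L)$ and
\[
 \Pair_B\ge\frac L{33}\,g_{B+h}>0 .
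\]
\end{proposition}
\begin{proof}
For levels $i=1,\ldots,L$, put $k_i=2^i(h+1)$, and set
\[
 K=L^2,\quad N=L^5,\quad \beta=K/N,\quad
 \Delta=4Nk_L,\quad B=(LK+2)\Delta .
\]
Thus $m=L+O(\log L)$. Let $\delta=1/(4LK)$ and $y_e=1/2-e\delta$ for
$0\le e\le LK$. The \emph{window} of level $i$ consists of the indices
$(L-i)K+1,\ldots,(L-i+1)K$, so higher levels come first.

Choose $e_i$ uniformly from each window, independently. The incumbent starts
at payoff $y_0$. On reaching depth $e_i\Delta$, it moves to $y_{e_i}$ or to
the absorbing payoff $1$, with the probabilities that preserve its mean.
Other plays leave its payoff unchanged. Depth and payoff form a Markov
state. Given the indices, it reaches $y_{e_i}$ with probability
$(1-y_0)/(1-y_{e_i})\ge2/3$.

Each level $i$ has $N$ independent challengers, with three informative
plays.
\begin{itemize}
\item A \emph{probe} ends at depth $k_i$. It assigns each index $e$ of the
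window as the arm's \emph{type} with probability $1/(LK)$. Otherwise the
arm dies.
\item A \emph{test} ends $Kk_i$ plays later. The arm passes with probability
$\beta$ and otherwise dies.
\item At depth $B-e\Delta-3Nk_i$, a surviving arm of type $e$ reveals the
payoff $y_{e-1}$ or $0$, with equal probabilities.
\end{itemize}
Dead arms have payoff zero. Earlier payoffs are the conditional means of
the final one. They are at most $1/4$, and so never exceed the incumbent's
payoff.

\paragraph{The LP value.}
For $z\in\{1,\ldots,L\}$, define the following timetable. For
$i=1,\ldots,z$ in turn, reserve a separate block of $k_i$ steps for each
challenger of level $i$. Next play the incumbent until its payoff is
$y_{e_z}$ or $1$. In the former case, reserve $N/K$ test blocks of $Kk_z$
steps, followed by a final block containing all remaining steps. Probe
blocks take at most $2Nk_z$ steps, so the final block has at least
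$B-e_z\Delta-3Nk_z$ steps.

Consider a challenger of level $i$. With probability $(i-1)/L$, its pair
policy picks $z<i$ uniformly and never plays the challenger. Otherwise it
probes in the reserved block, which is common to all timetables $z\ge i$.
If the probe assigns a type, it sets $z=i$. If not, it chooses $z$ so that,
averaged over the probe, $z$ is uniform on $\{i,\ldots,L\}$. This is
possible because $1/L\le1/(L-i+1)$. If the type is $e_i$ and the incumbent
reaches $y_{e_i}$, the policy tests in a uniformly chosen test block. After
a pass, it finishes the challenger in the final block and selects it if its
payoff is positive.

In every pair policy, $z$ is uniform and independent of the incumbent's
path. Condition on both. Each probe block has at most one user. Only
challengers of level $z$ use the later blocks, and each has type $e_z$ with
conditional probability at most $1/K$. A test block therefore has total use
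probability at most $N\cdot(1/K)\cdot(K/N)=1$. The final block and the
selection each have total probability at most $N\beta/K=1$. Averaging proves
\eqref{eq:p1}--\eqref{eq:p3}, and
\begin{equation}\label{eq:gap-lp}
 \Pair_B\ge\sum_{i=1}^LN\cdot\frac{L-i+1}L\cdot\frac1{LK}\cdot\frac23\cdot
 \frac{\beta\delta}2\ge\frac{L^3}3\cdot\frac{\beta\delta}2 .
\end{equation}

\paragraph{Feasible policies.}
Suppose that, after at most $B+h$ plays, a challenger of level $i$ and type
$e$ strictly beats the incumbent. It has revealed its final payoff, so the
other arms received fewer than $e\Delta+4Nk_i\le(e+1)\Delta$ plays in total.
The incumbent's payoff must then be $y_e$. Thus $e=e_i$, the difference of
payoffs is $\delta$, and the other challengers received fewer than $4Nk_i$
plays.

Call a test at level $i$ \emph{cheap} if, when it ends, the other challengers
have received fewer than $4Nk_i$ plays. Call it \emph{useful} if in addition
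its type is $e_i$ and the incumbent then has depth less than
$(e_i+1)\Delta$. The coins for passing and for the final payoff are
independent of the preceding history and of the indices $e_i$. By
\eqref{eq:gain}, the gain is at most $\beta\delta/2$ times the expected
number of useful tests.

A test at level $i$ is \emph{early} if the incumbent has depth less than
$((L-i)K+1)\Delta$ when it ends, and \emph{late} otherwise. Each level has at
most $4N/K+1\le5N/K$ cheap tests. At an early test, $e_i$ is still uniform
given the history. The expected number of early useful tests is therefore
at most $5LN/K^2=5L^2$.

Late useful tests occur in nonincreasing order of level, because the depth
intervals of different levels are disjoint. Let $f_i$ count the probes at
level $i$ completed by its last late useful test, with $f_i=0$ if there is
none. Take the least $i^*$ with $f_{i^*}>0$, if one exists. By its last late
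useful test, all counted probes are complete. Each used at least $k_{i^*}$
plays, and all but one belong to other challengers. That test is cheap, so
$\sum_if_i\le4N$.

Assign the probe outcomes at each level from an iid sequence, in order of
completion. Let $Z_i(f)$ count the type $e_i$ among its first $f$ entries.
Doob's $L^2$ inequality gives
\[
 \E\max_{f\le N}\Big|Z_i(f)-\frac f{LK}\Big|\le2\sqrt{\frac N{LK}}=2L .
\]
The expected number of late useful tests is at most
$\E\sum_iZ_i(f_i)\le4N/(LK)+2L^2=6L^2$. Hence
$g_{B+h}\le11L^2\beta\delta/2$. Comparing with \eqref{eq:gap-lp} gives the
ratio, and Theorem~\ref{thm:main} gives $g_{B+h}>0$.
\end{proof}

The constraints were verified conditionally on the timetable and the whole
path. The gap therefore persists if the relaxation records the incumbent's
entire history.

\section{Two-sided certificates for sequential evaluation}
\label{sec:certificates}

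At a history $H$ with $B\ge1$ plays left, re-root every arm at its current
state and take an arm of largest payoff as the incumbent. The arms remain
independent. For a tolerance $\xi>0$, consider the test
$\Pair_B(H)\le\xi$.

\begin{corollary}\label{cor:stop}
The test has the following properties.
\begin{enumerate}
\item[(i)] Stopping any policy at the first successful test, and selecting
the incumbent, lowers its expected payoff by at most $\xi$. In the Bayesian
model, expected simple regret rises by at most $\xi$.
\item[(ii)] For bounded exchangeable observations, it succeeds whenever the
test of \citet[Proposition~5.1]{Guha26} succeeds with the same tolerance.
\item[(iii)] Whenever it fails, one can compute in polynomial time a
continuation with at most $B$ plays and gain greater than
$\xi/\big(98(1+\log_2(B+1))\big)$. In particular, it succeeds whenever
$g_B(H)$ is at most this quantity.
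\end{enumerate}
\end{corollary}
\begin{proof}
Conditional on the first successful history, the abandoned continuation
gains at most $g_B(H)\le\Pair_B(H)\le\xi$. Averaging proves (i). Guha's test
compares an upper bound on $\Lambda_B(H)$ with the tolerance, so
Lemma~\ref{lem:sandwich} proves (ii). Part (iii) is Theorem~\ref{thm:main}
with $h=0$.
\end{proof}

\paragraph{What remains open.}
Proposition~\ref{prop:gap} concerns the relaxation and is not a hardness
result. We do not know whether another method gives a constant fraction of
$g_B$ in polynomial time without extra plays. The gap instance also uses
general martingale signals, and the pair relaxation may be tighter for
Beta--Bernoulli arms.

\subsubsection*{AI Use Statement}
This paper, including its proofs, was produced by an AI system.

\end{document}
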